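# PAC Learning of General Halfspaces with Malicious Noise in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAC learning of halfspaces in $\mathbb R^d$ under an unknown isotropic log-concave distribution when an adversary corrupts both instances and labels. Shen (2023) obtained error $\epsilon$ at noise rate $\Omega(\epsilon)$ in nearly linear time, provided the target passes through the origin. We give a nearly linear-time algorithm with the same noise tolerance for *every* halfspace. If the rarer class has mass $p\ge\epsilon$, the algorithm requests only $\tilde O(d/p)$ labels, on $\tilde O(d/\epsilon+d/p^2)$ corrupted instances. If $\tilde O(d/p)$ clean unlabeled instances are available, it needs $\tilde O(d/\epsilon)$ samples and $\tilde O(d^2/\epsilon)$ time, however biased the target is. The main ingredient is a robust Newton-type method. It learns the shape of the rarer class by taking first moments from labeled data and curvature from unlabeled data.

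## 1 INTRODUCTION

Malicious noise (Valiant, 1985) lets an adversary insert arbitrary samples into the training set. We consider it for general halfspaces $h^*(x)=\operatorname{sign}(g^*(x))$, where $g^*$ is an affine function on $\mathbb R^d$ and $d\ge2$. Let $D$ be a distribution on $\mathbb R^d$ and let $\mathrm{err}_D(h):=\Pr_{x\sim D}(h(x)\ne h^*(x))$.

**Definition 1 (Malicious and label noise).** A call to $\mathrm{EX}(D,h^*)$ tosses an independent coin. With probability $\eta$, the adversary chooses the pair $(x,y)$. Otherwise $x$ is drawn from $D$ and the adversary chooses $y$, subject to $\Pr(y\ne h^*(x))\le\nu$ given the past. The learner sees $x$ and may request $y$.

The standard malicious model has $\nu=0$. The adversary is computationally unbounded and knows $D$, $h^*$, the algorithm and the entire history, including the learner's past coin tosses.

No learner tolerates more than $O(\epsilon)$ malicious noise in general (Kearns and Li, 1988). For homogeneous halfspaces and isotropic log-concave $D$, Awasthi et al. (2017) reached this order in polynomial time. Shen (2021b) reduced their sample size to $m=\tilde O(d/\epsilon)$, and Shen (2023) reduced the running time to $\tilde O(md)$.

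Much less is known once the target has a threshold. Diakonikolas et al. (2018b) tolerate $\Omega(\epsilon)$ noise under the Gaussian, but only about $\epsilon^2$ under log-concave distributions. Zheng (2026) tolerates $\Omega(\epsilon)$ noise under all log-concave distributions, but only in the labels. Neither algorithm runs in nearly linear time. We therefore ask:

> *Can every halfspace be learned at malicious noise rate $\Omega(\epsilon)$ in nearly linear time?*

### 1.1 Warmup: Why the Threshold Matters

Soft outlier removal compares the variance of the sample with a known bound on the clean variance. This works when the bound is tight in every direction, as it is for balanced targets. A rare class can be much thinner than $D$. For instance, a cap of mass $p$ in a disc has depth about $p^{2/3}$ and width about $p^{1/3}$. Outliers that look harmless at the scale of $D$ then dominate the cap.

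One would like to rescale by the covariance of the rare class, as Zheng (2026) does with a sum-of-squares estimator. General robust covariance estimators are far too expensive for our purpose, and outliers can hide thin directions by adding variance along them. We will find these directions from *unlabeled* data.

### 1.2 Main Results

Let $p^*:=\max\{\epsilon,\ \min_{y}\Pr_D(h^*(x)=y)\}$. The learner is not told $p^*$.

**Theorem 2 (Main result).** *There are an absolute constant $c>0$ and an algorithm with the following property. Let $D$ be isotropic log-concave, let $h^*$ be any halfspace, let $\epsilon,\delta\in(0,1)$, and suppose $\eta+\nu\le c\epsilon$. With probability $1-\delta$, the algorithm returns a halfspace $\hat h$ with $\mathrm{err}_D(\hat h)\le\epsilon$. It requests $\frac d{p^*}\operatorname{polylog}(\frac d{\epsilon\delta})$ labels, makes at most $m$ calls to $\mathrm{EX}(D,h^*)$, and runs in time $md\cdot\operatorname{polylog}(\frac d{p^*\delta})$, where*

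*(a) $m=\big(\frac d\epsilon+\frac d{(p^*)^2}\big)\operatorname{polylog}(\frac d{p^*\delta})$ with no further assumption;*

*(b) $m=\frac d\epsilon\operatorname{polylog}(\frac d{p^*\delta})$ if it may also draw $\frac d{p^*}\operatorname{polylog}(\frac d{p^*\delta})$ clean unlabeled instances from $D$.*

**Remark 3.** Homogeneous halfspaces have $p^*\ge1/e$. Thus (a) contains the main theorem of Shen (2023), and removes all factors of $\log\frac1\epsilon$ from its sample size and running time. The bound $m=\tilde O(d/\epsilon)$ persists down to $p^*=\sqrt\epsilon$.

**Remark 4.** The number of labels is always $\tilde O(d/\epsilon)$, because the term $d/(p^*)^2$ counts only unlabeled instances. The bound $\tilde O(d/p^*)$ on labels is optimal up to logarithmic factors, even for noiseless Gaussian data (Diakonikolas et al., 2024).

**Remark 5.** Part (b) needs no extra data if the learner can sample from $D$, as for the Gaussian, or if $\eta=0$. It therefore gives $\tilde O(d^2/\epsilon)$-time learners for general Gaussian halfspaces with malicious noise, and for general halfspaces under isotropic log-concave marginals with adversarial label noise.

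**Table 1:** Comparison with earlier algorithms. The marginal is isotropic log-concave unless stated otherwise.

| Work | Target | Noise tolerance | $m$ | Time |
|---|---|---|---|---|
| Awasthi et al. (2017), Shen (2021b) | homogeneous | $\Omega(\epsilon)$ | $\tilde O(d/\epsilon)$ | polynomial |
| Shen (2023) | homogeneous | $\Omega(\epsilon)$ | $\tilde O(d/\epsilon)$ | $\tilde O(md)$ |
| Diakonikolas et al. (2018b) | general | about $\epsilon^2$; $\Omega(\epsilon)$ if Gaussian | polynomial | polynomial |
| Zheng (2026) | general | $\Omega(\epsilon)$, labels only | polynomial | polynomial |
| Theorem 2(a) | general | $\Omega(\epsilon)$ | $\tilde O(d/\epsilon+d/(p^*)^2)$ | $\tilde O(md)$ |
| Theorem 2(b) | general | $\Omega(\epsilon)$ | $\tilde O(d/\epsilon)$ | $\tilde O(md)$ |

The next result is evidence that efficient algorithms need the extra term in (a). It concerns low-degree tests and is not an unconditional hardness result.

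**Proposition 6.** *Fix the ratio $\eta/\epsilon\in(0,1]$. For a large constant $C$, let $C\epsilon\le p\le1/C$ and $d\ge Ck\epsilon^{-10}$. There are laws $Q$ and $P_v$ on labeled samples, indexed by unit vectors $v\in\mathbb R^{d-1}$, such that:*

1. *$P_v$ is generated by malicious noise of rate $\eta$ from an isotropic log-concave marginal and a halfspace with $p^*=\Theta(p)$;*
2. *every classifier has error at least $3\epsilon$ under $Q$;*
3. *for uniform $v$, every degree-$k$ polynomial $F$ of $m$ samples satisfies $(\mathbb E_v\mathbb E_{P_v^m}F)^2\le e^{Cmkp^2/d}\,\mathbb E_{Q^m}F^2$.*

A successful learner has error at most $2\epsilon$ under $P_v$, so it distinguishes $P_v$ from $Q$. By item 3, tests of polylogarithmic degree need $\tilde\Omega(d/p^2)$ samples to do so.

### 1.3 Related Works

The closest works are Shen (2023) and Zheng (2026). From the latter we take the idea of working in the coordinates of the rarer class, and the use of Letwin's (2026) variance inequality. Our Lemma 12 extends Zheng's Lemmas 4.1, 7.1 and 7.2 and shares their density arguments. Zheng also minimizes a convex objective over unlabeled data, after the covariance of the rare class has been estimated. We use such an objective to *obtain* that covariance. Its analysis is inspired by the entropic barrier of Bubeck and Eldan (2015).

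Several tools come from robust statistics. Our filter adapts the multi-directional filter of Diakonikolas et al. (2018a, 2023), which sets aside a low-dimensional subspace and tracks a trace potential. Refining a covariance bound by repeated mean estimation follows Cheng et al. (2019b). Reweighting by packing semidefinite programs follows Cheng et al. (2019a). Our last stage is a localized Perceptron, as in Yan and Zhang (2017) and Shen (2021a). Proposition 6 uses the hidden-direction method of Diakonikolas et al. (2017).

### 1.4 Roadmap

Section 2 gives the algorithms. Section 3 states their guarantees and derives Theorem 2, and Section 4 lists open questions. Appendix A contains the remaining proofs, Appendix B the cited tools, and Appendix C the choice of constants.

### 1.5 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_U$ for the projection onto a subspace $U$. When a subspace $V$ is being maintained, $P:=P_{V^\perp}$. The letter $C$ denotes a large absolute constant that may change between occurrences. Time is measured in real arithmetic operations.

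For a log-concave $\varphi:\mathbb R^d\to[0,1]$ with $q=\mathbb E_D\varphi>0$, let $D_\varphi$ be the log-concave law with density $\varphi/q$ relative to $D$. Its expectation is $\mathbb E_\varphi$. Put $\Sigma_\varphi=\mathbb E_\varphi[xx^\top]$ and $\|g\|_\varphi^2=\mathbb E_\varphi g^2$. The subscript $+$ refers to the indicator of the positive class, whose mass is $p$. A sample is *$\xi$-corrupted* if it arises from an i.i.d. sample by replacing at most a $\xi$ fraction of its points.

## 2 MAIN ALGORITHMS

The algorithm first computes good coordinates and then learns in them. Every step that draws samples draws fresh ones. The constants $b,\alpha,\beta,\kappa,s_1$ are fixed in Appendix C.

**Definition 7.** An invertible matrix $T$ is a *$K$-preconditioner* if $z=T(x,1)\in\mathbb R^{d+1}$ satisfies $K^{-1}I\preceq\mathbb E_+[zz^\top]\preceq KI$.

**Algorithm 1: Main Algorithm**

1. For $s=\frac12,\frac14,\dots$, label $\frac Cs\log\frac1{s\delta}$ samples and let $\hat p$ be the frequency of the rarer label. If $\hat p\ge s$, leave the loop. Otherwise, if $s\le\epsilon/2$, return the constant classifier given by the majority label.
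2. Rename the labels so that the rarer one is $+1$. Set $\Lambda=\lceil C\log\frac d{\hat p\delta}\rceil$.
3. Compute $T\leftarrow$ LOCALIZE and return OPTIMIZE$(T)$.

### 2.1 LOCALIZE: Finding the Rare Class

Let $\psi(t)=e^t$ for $t\le0$ and $\psi(t)=1+t$ for $t>0$. For affine $f$, define
$$F(f)=\mathbb E_D\,\psi(f)-p\,\mathbb E_+f.\tag{1}$$
Put $\varphi=\psi'(f)=\min\{1,e^f\}$. The derivative of $F$ in direction $g$ is $q\mathbb E_\varphi g-p\mathbb E_+g$. Its curvature is controlled by $D_\varphi$, which can be sampled without labels. We will show that near a stationary point, $D_\varphi$ is at most a constant factor wider than $D_+$ in every direction.

**Algorithm 2: LOCALIZE.** Start with $f\equiv\log\hat p$ and repeat:

1. Set $\varphi=\min\{1,e^f\}$. Let $\hat q$ be the average of $\varphi$ over $C\Lambda/\hat p$ instances.
2. If $\hat q>2\hat p$, set $g\equiv1$. If $\hat q<\hat p/2$, set $g\equiv-1$.
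3. Otherwise let $T\leftarrow$ WHITEN$(\varphi)$ and $z=T(x,1)$. Robustly estimate $\mathbb E_\varphi z$ and $\mathbb E_+z$ to accuracy $\beta$, obtaining $\hat\mu_\varphi$ and $\hat\mu_+$. Put $\hat G=(\hat q/\hat p)\hat\mu_\varphi-\hat\mu_+$. If $\|\hat G\|\le\kappa/2$, return $T$. Otherwise set $g=\hat G\cdot z/\|\hat G\|$.
4. Set $f\leftarrow f-s_1g$.

### 2.2 FILTER and WHITEN: Low-Rank Preconditioning

Both $\Sigma_\varphi$ and $\Sigma_+$ differ substantially from $I$ in only polylogarithmically many directions. FILTER helps to find a subspace $V$ that accounts for the relevant ones. For a subset $X$ of a sample of size $n$, write $M(X)=\frac1n\sum_{x\in X}xx^\top$. Let $\ell=\lceil\log_2d\rceil$ and $k=\Lambda^9$.

**Algorithm 3: FILTER$(S,a,\gamma)$.** Start with $X=\{x\in S:\|x\|\le\sqrt d\Lambda^3\}$ and $V=\{0\}$, and repeat:

1. Let $A=P(M(X)-aI)P$. Find a unit $v\perp V$ with $v^\top Av\ge(1-\frac1{4\ell+2})\|A\|$. If $V=\mathbb R^d$ or $v^\top Av\le12\gamma$, return $(X,V)$.
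2. Let $U$ be the column span of $Y=A^\ell G$, where $G$ is a standard Gaussian $d\times k$ matrix.
3. Delete from $X$ every $x$ with $\|P_Ux\|^2>2k$, and add $v$ to $V$.

WHITEN approximately normalizes the second moment of the measure $\mu=D_\varphi+\alpha D_+$. Integrals against $\mu$ are written $\mathbb E_\mu$.

**Algorithm 4: WHITEN$(\varphi)$**

1. Run FILTER with $a=0$, $\gamma=2$ on $d\Lambda^C$ positively labeled instances. Call the resulting subspace $V_+$.
2. In case (a), put $\gamma=\beta\hat p$ and $a=1-\gamma/2$. Run FILTER on $n=d\Lambda^C/\gamma^2$ unlabeled instances to get $(X,V)$, and let $\Delta=\frac1{n\hat q}\sum_{x\in X}\varphi(x)xx^\top-I$. In case (b), let $V=\{0\}$, and let $\Delta+I$ be the empirical second moment of $d\Lambda^C$ clean draws from $D_\varphi$.
3. Find a unit $v\perp V$ with $\|P\Delta v\|\ge\frac12\|P\Delta P\|$. If $\|P\Delta v\|>b/16$, add $v$ to $V$ and repeat this step.
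4. Set $V\leftarrow V+V_+$. Let $x'$ and $x''$ be orthonormal coordinates on $V^\perp$ and $V$. Put $u=\sqrt{\hat p/8}\,(x'',1)$.
5. Repeat $C\Lambda$ times. Robustly estimate $B=\mathbb E_\mu[ux'^\top]$ and $\Gamma=\mathbb E_\mu[uu^\top]$ to Frobenius error $b$, with $\hat\Gamma$ symmetric. Factor $\hat\Gamma-\hat B\hat B^\top+6bI=HH^\top$, and set $u\leftarrow H^{-1}(u-\hat Bx')$.
6. Return the map $T(x,1)=(x',u)$.

No $d\times d$ matrix is ever formed. We access $A$ and $\Delta$ through matrix-vector products, and compute $(x',x'')$ with $\dim V$ Householder reflections.

### 2.3 OPTIMIZE: A Perceptron with Packing Weights

Early iterates may misclassify far more points than the rare class contains, and most of these are badly scaled. We therefore select a small, well-scaled set of mistakes by solving
$$\max\sum_iq_i\quad\text{s.t.}\quad0\le q_i\le1,\qquad\sum_iq_iz_iz_i^\top\preceq4LN\cdot I.\tag{2}$$
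Here $L$ is the constant of Lemma 12. Put $\tau=\frac1{300L^2}$, $\xi=\frac{\tau^2}{1024L}$ and $s_2=\frac\tau{64L}$. Let $r_0=r_1=\sqrt2$ and $r_{t+1}=(1-\xi)r_t$ for $t\ge1$. In the $j$-th phase *counted from the end*, take $N=d\operatorname{polylog}(dj/\delta)$.

**Algorithm 5: OPTIMIZE$(T)$.** Start with $w=0$. For $r=r_0,r_1,\dots$, while $r>\epsilon/(6L\hat p)$:

1. Draw $n=\lceil8LN/(\hat pr)\rceil$ instances and map them to $z_i=T(x_i,1)$. Request the labels of those with $|w\cdot z_i|\le Lr$. Among these, keep those with $y_iw\cdot z_i\le0$.
2. On the kept samples, find a feasible solution of (2) with at least a quarter of the optimal value.
3. If its value is below $N/4$, set $g=0$. Otherwise scale it down to value $N/4$ and set $g=\frac4N\sum_iq_iy_iz_i$.
4. Set $w\leftarrow w+s_2r\,(g-(g\cdot w)w)$ and normalize $w$.

Return $x\mapsto\operatorname{sign}(w\cdot T(x,1))$.

## 3 PERFORMANCE GUARANTEES

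Until the proof of Theorem 2, we assume
$$\epsilon/5\le p\le2/3,\qquad|\hat p-p|\le\beta p.\tag{3}$$
"With high probability" means with failure probability at most $\Lambda^{O(1)}e^{-\Lambda}$.

**Lemma 8.** *Let $\varphi$ be either a known log-concave function with values in $[0,1]$ and $q\ge p/3$, or the indicator of the positive class.*

*(i) We have $\|\Sigma_\varphi-I\|_F=O(\Lambda^2)$. Every affine $g$ satisfies $\Omega(q^2)\,\mathbb E_Dg^2\le\|g\|_\varphi^2\le\mathbb E_Dg^2/q$.*

*(ii) Fix $\xi_0>0$ and let $c$ be small enough. For $N\ge C\Lambda$, with high probability $O(N/p)$ calls yield a $\xi_0$-corrupted sample of size $N$ from $D_\varphi$. Labels are needed only for the indicator.*

Together with Lemma 18, part (ii) implements every robust estimate in Section 2.

**Theorem 9 (FILTER).** *Let $a\in[0,1]$, $\gamma\in[e^{-\Lambda},2]$ and $\zeta=\gamma/\Lambda^3$. Let $S=S_{\rm C}\cup S_{\rm D}$ have size $n=\Theta(d\Lambda^C/\gamma^2)$, where $S_{\rm C}$ is any subset of $n$ independent draws from a log-concave law whose second moment satisfies $\|\Sigma-I\|_F=O(\Lambda^2)$. With high probability, the following implication holds. If*

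1. *$|S_{\rm D}|\le\gamma n/36$,*
2. *$M(S_{\rm C})\preceq(a+\gamma)I+E$ for some symmetric $E$ with $\|E\|_F\le\gamma\sqrt k$, and*
3. *$M(X')\succeq aI$ for every $X'\subseteq S_{\rm C}$ with $|S_{\rm C}\setminus X'|\le\zeta n$,*

*then* FILTER *runs in time $nd\Lambda^{O(1)}$, and its output satisfies $|S_{\rm C}\setminus X|\le\zeta n$, $\dim V\le\Lambda^{12}$ and $PM(X)P\preceq(a+15\gamma)P$.*

Let $m_0=d/p^2$ in case (a) and $m_0=d/p$ in case (b). We say a procedure is *within budget* if, up to factors $\Lambda^{O(1)}$, it uses $m_0$ instances, $d/p$ labels and $m_0d$ time.

**Theorem 10 (WHITEN).** *Suppose $p/3\le q\le3p$ and $|\hat q-q|\le3\beta q$. With high probability,* WHITEN *is within budget and returns an invertible $T$ such that $z=T(x,1)$ satisfies $\frac18I\preceq\mathbb E_\mu[zz^\top]\preceq3I$. Both $T$ and $T^\top$ can be applied in time $d\Lambda^{O(1)}$.*

The next theorem is the central step of the analysis.

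**Theorem 11 (LOCALIZE).** *With high probability,* LOCALIZE *stops after $O(\Lambda)$ iterations, is within budget, and returns a $K$-preconditioner for an absolute constant $K$.*

In preconditioned coordinates, the problem behaves like a balanced one with all probabilities multiplied by $p$.

**Lemma 12.** *Let $z=T(x,1)$ for a $K$-preconditioner $T$, and write $h^*=\operatorname{sign}(w^*\cdot z)$ with $\|w^*\|=1$. There is $L=L(K)\ge1$ such that the following hold for every unit vector $w$, with $\rho=\|w-w^*\|$.*

*(i) If $\rho,t\le1/L$, then $\Pr_D(|w\cdot z|\le t)\le Lp(t+\rho)$, and $\operatorname{sign}(w\cdot z)$ has error at most $Lp\rho$.*

*(ii) If $\rho>0$, there is a convex set $R$ with $D(R)\ge p\rho/L$ and $\mathbb E_D[zz^\top\mid R]\preceq LI$, on which $(w\cdot z)(w^*\cdot z)<0$ and $|w\cdot z|\le L\rho$.*

**Theorem 13 (OPTIMIZE).** *Given the output of Theorem 11, with probability $1-\delta/3$,* OPTIMIZE *returns a halfspace of error at most $\epsilon$. It uses $\frac d\epsilon\operatorname{polylog}(\frac d\delta)$ calls, $\frac dp\operatorname{polylog}(\frac d{\epsilon\delta})$ labels and $\frac{d^2}\epsilon\operatorname{polylog}(\frac d{p\delta})$ time.*

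*Proof of Theorem 2.* In Step 1 of Algorithm 1 we always have $s>\epsilon/4$, so the noise rate is at most $4cs$. By Chernoff bounds, with probability $1-\delta/3$, each label frequency at each scale $s$ is within $\frac\beta2\max\{p_y,s\}$ of the true class mass $p_y$.

On this event the loop visits only scales $s\ge p^*/4$, so it uses $O(\frac1{p^*}\log\frac2{p^*\delta})$ samples. If it returns a constant, the other class has mass at most $2s\le\epsilon$, and we are done. Otherwise $s\le\hat p\le\frac12$, which gives (3) and $p\ge p^*/5$.

Theorem 11 now fails with probability at most $\Lambda^{O(1)}e^{-\Lambda}\le\delta/3$, and Theorem 13 with probability at most $\delta/3$. Adding their costs proves both (a) and (b). □

## 4 CONCLUSION AND OPEN QUESTIONS

We have shown that nearly linear time, noise tolerance $\Omega(\epsilon)$ and near-optimal label complexity can be achieved together for all halfspaces under isotropic log-concave distributions. We made no attempt to optimize the constant $c$ or the logarithmic exponents, which are large. The question of Shen (2023) about sparse halfspaces is not resolved here. It would also be interesting to determine how many unlabeled instances are needed when $\eta$ is much smaller than $\epsilon$.

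## A OMITTED PROOFS

### A.1 Proof of Lemma 8

(i) The density of $D_\varphi$ relative to $D$ is at most $1/q$. This gives the upper bound on $\|g\|_\varphi$. By Lemma 14, the event $|g|\le\frac qC(\mathbb E_Dg^2)^{1/2}$ has $D$-probability at most $q/2$, hence $D_\varphi$-probability at most $1/2$. This gives the lower bound.

For symmetric $A$ with $\|A\|_F=1$, put $h=x^\top Ax-\operatorname{tr}A$. Hölder's inequality and Lemmas 14 and 15 give
$$\langle A,\Sigma_\varphi-I\rangle=\mathbb E_\varphi h\le q^{-1/j}(\mathbb E_D|h|^j)^{1/j}\le Cq^{-1/j}j^2.$$
Take $j=2+\log(1/q)$.

(ii) Accept an instance with probability $\varphi(x)$, or, for the indicator, when its reported label is $+1$. Call a sample *corrupted* if it is malicious or mislabeled. With high probability, $O(N/p)$ calls contain $N$ accepted instances and at most $\xi_0N$ corrupted samples, since $\eta+\nu\le5cp$.

Applying the same rule to the non-malicious draws with their true labels gives an i.i.d. stream from $D_\varphi$. Each corrupted sample causes at most one insertion into or deletion from this stream. So the first $N$ accepted instances differ from its first $N$ elements in at most $\xi_0N$ points. □

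### A.2 Proof of Theorem 9

*Few clean points are deleted.* By Lemma 14, the initial pruning retains $S_{\rm C}$ with high probability. Fix a subspace $U$ of dimension at most $k$. Under the clean law, $\|P_Ux\|^2$ has mean at most $k+O(\sqrt k\Lambda^2)\le\frac32k$. By Lemma 15, its standard deviation is $O(\sqrt k\Lambda^2)$. The moment bound in Lemma 14 gives
$$\Pr(\|P_Ux\|^2>2k)\le e^{-\Omega(\Lambda^{5/4})}\le\zeta/(2\Lambda^{12}).$$
By Lemma 16(ii), simultaneously for all such $U$, at most $\zeta n/\Lambda^{12}$ clean points exceed the threshold. So at most $\zeta n$ clean points are deleted in the first $\Lambda^{12}$ iterations, and condition 3 keeps $A\succeq0$ during them.

*Each iteration makes progress.* Consider an iteration that does not return. Let $\lambda=\|A\|>12\gamma$ and $\Phi=\operatorname{tr}A^{2\ell+1}$. Let $A'$ be the matrix after the deletions but before $V$ grows, so $0\preceq A'\preceq A$. The next matrix is the compression of $A'$ to $v^\perp$. We show that $\Phi$ shrinks by a factor $1-\frac1{2k}$.

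*Case 1: $\operatorname{tr}A^{2\ell}\ge k\lambda^{2\ell}$.* Chevet's inequality and Gaussian concentration give, with high probability,
$$\|Y\|\le\|A^\ell\|_F+2\sqrt k\lambda^\ell\le3\|A^\ell\|_F.$$
A $\chi^2$ tail bound gives $\|Y^\top x\|^2\ge\frac k2\|A^\ell x\|^2$ for all $x\in X$. A surviving point has $\|Y^\top x\|^2\le2k\|Y\|^2$, and therefore $x^\top A^{2\ell}x\le36\operatorname{tr}A^{2\ell}$.

Also $\|A^{2\ell}\|_F^2\le\lambda^{2\ell}\operatorname{tr}A^{2\ell}\le(\operatorname{tr}A^{2\ell})^2/k$. Conditions 1 and 2 now yield
$$\operatorname{tr}(A'A^{2\ell})\le\frac{36|S_{\rm D}|}n\operatorname{tr}A^{2\ell}+\gamma\operatorname{tr}A^{2\ell}+\|E\|_F\|A^{2\ell}\|_F\le3\gamma\operatorname{tr}A^{2\ell}.$$
By Hölder's inequality, $\operatorname{tr}A^{2\ell}\le d^{1/(2\ell+1)}\Phi^{2\ell/(2\ell+1)}\le2\Phi/\lambda$. If $e$ is a unit eigenvector of $A'$ with eigenvalue $\lambda'$, Jensen's inequality gives $e^\top A^{2\ell}e\ge(e^\top Ae)^{2\ell}\ge\lambda'^{2\ell}$. Hence
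$$\operatorname{tr}A'^{2\ell+1}\le\operatorname{tr}(A'A^{2\ell})\le6\gamma\Phi/\lambda\le\Phi/2.$$
Compression cannot increase this trace.

*Case 2: $\operatorname{tr}A^{2\ell}<k\lambda^{2\ell}$.* Then $\Phi<k\lambda^{2\ell+1}$. Let $A_v$ be the compression of $A$ to $v^\perp$. Jensen's inequality, in the basis formed by $v$ and the eigenvectors of $A_v$, gives
$$\operatorname{tr}A_v^{2\ell+1}\le\Phi-(v^\top Av)^{2\ell+1}\le\Phi-\tfrac12\lambda^{2\ell+1}\le(1-\tfrac1{2k})\Phi.$$
The next matrix lies between $0$ and $A_v$.

Initially $\Phi\le d(d\Lambda^6)^{2\ell+1}$, and $\Phi\ge(12\gamma)^{2\ell+1}$ until the algorithm returns. So there are $O(k\Lambda^2)<\Lambda^{12}$ iterations, each costing $nd\Lambda^{O(1)}$. On return, $\|A\|\le\frac65\cdot12\gamma\le15\gamma$. □

### A.3 Proof of Theorem 10

*Step 1 bounds $\Sigma_+$ outside $V_+$.* By Lemma 8, the positive sample is $\frac1{20}$-corrupted. By Lemma 16(i), its clean part satisfies $M(S_{\rm C})\preceq2I+(\Sigma_+-I)$. So Theorem 9 applies with $E=\Sigma_+-I$. The output $X$ contains $90\%$ of the underlying i.i.d. sample, and $v^\top M(X)v\le30$ for unit $v\perp V_+$.

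By Lemmas 14 and 16(ii), for every $v$, half of that i.i.d. sample has $(v\cdot x)^2\ge v^\top\Sigma_+v/C$. Hence, for an absolute constant $C_1\ge1$,
$$v^\top\Sigma_+v\le C_1\quad\text{for all unit }v\perp V_+.\tag{4}$$

*Step 2 estimates $\Sigma_\varphi$ outside $V$.* We claim that for some $\theta\in[\frac12,2]$,
$$\|P(\Delta-\theta(\Sigma_\varphi-I))P\|\le b/32.\tag{5}$$
In case (b) this follows from Lemma 16(i) with $\theta=1$, since $\|\Sigma_\varphi\|=O(\Lambda^2)$.

In case (a), let $S_{\rm C}$ be the non-malicious instances and let $M_\varphi(X)=\frac1n\sum_{x\in X}\varphi(x)xx^\top$. With high probability $|S_{\rm D}|\le\gamma n/36$, and Lemma 16(i) gives
$$\|M(S_{\rm C})-I\|\le\gamma/4,\qquad\|M_\varphi(S_{\rm C})-q\Sigma_\varphi\|\le\gamma.$$
Thus conditions 1 and 2 of Theorem 9 hold with $E=0$.

For condition 3, Lemma 14 gives $\mathbb E_D\min\{(v\cdot x)^2,C\Lambda^2\}\ge1-\gamma/8$ for unit $v$. Integrating Lemma 16(ii) over thresholds gives $\frac1n\sum_{S_{\rm C}}\min\{(v\cdot x)^2,C\Lambda^2\}\ge1-\gamma/4$ for all unit $v$. Deleting $\zeta n$ points lowers this by at most $C\Lambda^2\zeta\le\gamma/4$, as required.

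The output therefore satisfies $M(X\cap S_{\rm C})\succeq aI$ and $PM(X)P\preceq(a+15\gamma)P$. Subtracting,
$$M(S_{\rm C}\setminus X)\preceq\gamma I,\qquad PM(X\cap S_{\rm D})P\preceq15\gamma P.$$
Both bounds also hold for $M_\varphi$, because $0\le\varphi\le1$. So $\|P(M_\varphi(X)-q\Sigma_\varphi)P\|\le17\gamma$. With $\theta=q/\hat q$, the left side of (5) is at most $17\gamma/\hat q+|\theta-1|=O(\beta)$. This proves the claim.

*Step 3 stops quickly.* Inequality (5) persists as $V$ grows. The added vectors are orthonormal, and each has $\|(\Sigma_\varphi-I)v\|\ge b/64$. By Lemma 8 there are $O(\Lambda^4)$ of them. At the end, $\|P(\Sigma_\varphi-I)P\|\le2(b/8+b/32)\le b/2$. Combining this with (4) and $\alpha=b/(2C_1)$, we see that $W:=\mathbb E_\mu[x'x'^\top]$ satisfies $\|W-I\|\le b$.

*Step 5 converges.* We maintain the invariant $\Gamma\preceq I$, and track the least eigenvalue $\lambda$ of the Schur complement $\Psi=\Gamma-BW^{-1}B^\top$. Note that
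$$v^\top\Psi v=\min_{v'}\mathbb E_\mu(v\cdot u+v'\cdot x')^2.\tag{6}$$
By Lemma 8(i), initially $\Gamma\preceq I$ and $\lambda=\Omega(p^3)$.

The invariant implies $\mathbb E_\mu[zz^\top]\preceq3I$ for $z=(x',u)$. So $z$ has second moment at most $(3/\alpha)I$ under both $D_\varphi$ and $D_+$. By Lemma 15, the matrix $uz^\top$, viewed as a vector of dimension $d\Lambda^{O(1)}$, has covariance $O(1)\cdot I$ under both laws. Lemma 18 thus provides $\hat B$ and $\hat\Gamma$ from $d\Lambda^{O(1)}$ accepted points in time $d^2\Lambda^{O(1)}$.

Since $b=1/100$ and $\|B\|^2\le1+b$,
$$\|\hat\Gamma-\hat B\hat B^\top-\Psi\|\le b+\|B\|^2\|W^{-1}-I\|+b(2\|B\|+b)\le5b.$$
Hence $\Psi+bI\preceq HH^\top\preceq\Psi+11bI$. The second moment of $u-\hat Bx'$ equals
$$\Psi+(\hat B-BW^{-1})W(\hat B-BW^{-1})^\top\preceq\Psi+bI,$$
so the invariant is preserved. By (6), the new Schur complement is $H^{-1}\Psi H^{-\top}$. As $HH^\top\preceq(1+11b/\lambda)\Psi$, its least eigenvalue $\lambda'$ satisfies $1/\lambda'\le1+0.11/\lambda$. After $C\Lambda$ rounds, $\lambda\ge\frac12$.

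Now suppose $\mathbb E_\mu(v\cdot u+v'\cdot x')^2=1$. By (6), $\|v\|^2\le2$. By the triangle inequality, $\|v'\|^2\le(1+\sqrt2)^2/(1-b)<6$. Thus $\mathbb E_\mu[zz^\top]\succeq I/8$.

Finally, $\dim V=\Lambda^{O(1)}$, which gives the cost of applying $T$ and $T^\top$. Only Step 2 in case (a) uses more than $(d/p)\Lambda^{O(1)}$ instances, and it uses no labels. □

### A.4 Proof of Theorem 11

*Termination.* Since $\psi(t)\ge\max\{0,t\}$, the objective (1) is nonnegative. Its initial value is $\hat p+p\log(1/\hat p)=O(p\Lambda)$. It suffices to show that each iteration that does not return lowers $F$ by $\Omega(p)$.

The function $\log\psi'$ is 1-Lipschitz, so $\psi(t+u)\le\psi(t)+\psi'(t)(u+u^2e^{|u|})$. If $\|g\|_\varphi\le2$ and $s_1$ is small, Lemma 14 gives $\mathbb E_\varphi[g^2e^{s_1|g|}]\le C$. Therefore
$$F(f-s_1g)\le F(f)-s_1\big(q\,\mathbb E_\varphi g-p\,\mathbb E_+g\big)+Cs_1^2q.\tag{7}$$

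With high probability $|\hat q-q|\le\beta\max\{p,q\}$. If Step 2 chooses $g$, the bracket in (7) equals $|q-p|\ge0.4\max\{p,q\}$, and $F$ drops by $\Omega(p)$.

Otherwise $p/3\le q\le3p$, and Theorem 10 applies. The second moments of $z$ under $D_\varphi$ and $D_+$ are at most $(3/\alpha)I$, so Lemma 18 provides the two means. Put $G=(q/p)\mathbb E_\varphi z-\mathbb E_+z$. Then $\|\hat G-G\|=O(\beta/\sqrt\alpha)\le\kappa/4$. If the algorithm continues, then $\|g\|_\varphi\le\sqrt3$ and the bracket in (7) is at least $p\kappa/4$. Again $F$ drops by $\Omega(p)$.

*The output is a preconditioner.* On return, $\|G\|\le\kappa$. Scale the target so that $g^*=w^*\cdot z$ with $\|w^*\|=1$. By Theorem 10, $1\le3(\|g^*\|_\varphi+\|g^*\|_+)$. Since $g^*\ge0$ under $D_+$, Lemma 14 gives $\mathbb E_+g^*\ge\|g^*\|_+/C$. For small $\kappa$,
$$\frac qp\,\mathbb E_\varphi g^*\ \ge\ \mathbb E_+g^*-\kappa\ \ge\ \Big(\frac1C-3\kappa\Big)\|g^*\|_+-3\kappa\|g^*\|_\varphi\ \ge\ -3\kappa\|g^*\|_\varphi.$$
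Thus $\mathbb E_\varphi g^*\ge-9\kappa\|g^*\|_\varphi$. By Lemma 14,
$$D_\varphi(g^*\ge0)\ge1/e-9C\kappa\ge1/4.$$

On the positive class, $D_\varphi\le(p/q)D_+\le3D_+$ as measures. For any nonzero affine $g$, Markov's inequality then gives
$$D_\varphi\big(|g|\le5\|g\|_+\big)\ge\tfrac14-\tfrac3{25}>\tfrac18.$$
The small-ball bound of Lemma 14 forces $\|g\|_\varphi\le C\|g\|_+$. Hence $\alpha\mathbb E_+[zz^\top]\preceq\mathbb E_\mu[zz^\top]\preceq(C^2+1)\mathbb E_+[zz^\top]$, and Theorem 10 completes the proof. □

### A.5 Proof of Lemma 12

A $K$-preconditioner and a $K'$-preconditioner differ by a linear map which, like its inverse, has norm at most $\sqrt{KK'}$. Such a map changes normalized scores, and distances between normalized weight vectors, by bounded factors. So we may use any convenient $O(1)$-preconditioner.

Choose affine coordinates in which $h^*=\operatorname{sign}(x_1)$ and $D_+$ has covariance $I$ and mean $\bar x=ae_1$. For a subspace $U\ni e_1$ of dimension at most three, let $f_U$ be the density of the projection of $D$, divided by $p$. This function is log-concave, and on $\{x_1\ge0\}$ it is the density of the projection of $D_+$. By Lemma 14:

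- $a\ge1/9$, and $f_U\ge1/C$ on the ball of radius $1/9$ about $\bar x$;
- $f_U(x)\le Ce^{-\|x-\bar x\|/C}$ when $x_1\ge0$.

Write $f_1$ for the one-dimensional case. By (3), $\int_{-\infty}^0f_1=(1-p)/p\ge\frac12$.

*The offset is bounded.* If $a$ is large, then $f_1(0)\le f_1(a)e^{-a/(2C)}$. Log-concavity gives $f_1(t)\le f_1(a)e^{-(a-t)/(2C)}$ for $t\le0$, which contradicts the last integral. So $a=O(1)$, and we may take $z=(x,1)$ and $w^*=e_1$.

*An upper envelope.* For $x_1<0$, let $\lambda=1/(1+9|x_1|)$ and $\tilde x=\bar x+\lambda(x-\bar x)$. Then $\tilde x_1\ge0$, and log-concavity gives $f_U(x)\le f_U(\bar x)\big(f_U(\tilde x)/f_U(\bar x)\big)^{1/\lambda}$. Consequently, for all $x\in U$,
$$f_U(x)\le C\exp(C|x_1|-\|x\|/C).\tag{8}$$

*Part (i).* Rotate about $e_1$ so that $w\cdot z=w_1x_1+w_2x_2+w_0$, and let $U=\operatorname{span}(e_1,e_2)$. The event $|w\cdot z|\le t$ implies $|x_1|\le t+\rho(1+|x_1|+|x_2|)$. A misclassification implies the same inequality with $t=0$. For small $\rho$ and $t$, this region lies in $|x_1|\le2t+2\rho(1+|x_2|)$, where (8) is at most $Ce^{-|x_2|/C}$. Integration gives $O(t+\rho)$, and multiplying by $p$ proves (i).

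*A lower bound at the boundary.* By (8), there is a constant $\sigma\in(0,1)$ with $\int_{-\sigma}^0f_1\le\frac14$. If $f_1(-\sigma)\le f_1(a)/e$, log-concavity gives $f_1(-\sigma-t)\le f_1(-\sigma)e^{-t/(a+\sigma)}$ for $t\ge0$, and so $\frac14\le(a+\sigma)f_1(-\sigma)$. In either case $f_1(-\sigma)=\Omega(1)$.

By (8), some point $(-\sigma,x_2)$ with $|x_2|=O(1)$ therefore has $f_U=\Omega(1)$. The same holds on the convex hull of this point and the disc about $\bar x$. That hull contains a square of constant size centered on the line $x_1=0$. After a bounded translation of $x_2$, we may assume $f_U=\Omega(1)$ on $[-\sigma',\sigma']^2$ for a constant $\sigma'\in(0,1]$.

*Part (ii).* Let $\iota\in\{\pm1\}$ be the sign of $w_0$, and let $\omega=\frac{\sigma'}2(|w_0|+|w_2|)$. On one of the intervals $J=\pm[\sigma'/2,\sigma']$ we have $\iota(w_2x_2+w_0)\ge\omega$. Define
$$R=\{x:\ x_2\in J,\ 0<-\iota x_1<t_0\},\qquad t_0=\begin{cases}\omega/2,&w_1>0,\\ \sigma',&w_1\le0.\end{cases}$$
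On $R$ we have $\iota\,w\cdot z>0>\iota x_1$, and hence $|w\cdot z|\le|(w-w^*)\cdot z|\le2\rho$.

If $w_1>0$, then $\rho^2\le2(w_0^2+w_2^2)$. So $t_0=\Omega(\rho)$ in both cases, and $D(R)=\Omega(pt_0)=\Omega(p\rho)$.

Finally, let $v$ be a unit vector. The function $v\cdot z$ and the set $R$ together depend on at most three coordinates. Integrating (8) gives $\mathbb E_D[(v\cdot z)^2\mathbf 1_R]=O(pt_0)=O(D(R))$. □

### A.6 Proof of Theorem 13

We show by induction that $\rho=\|w-w^*\|\le r_t$ at the start of each phase $t\ge1$. Call a phase *active* if $t=0$ or $\rho\ge r/2$. In an active phase, let $R$ be the set of Lemma 12(ii), applied to $-w^*$ when $t=0$. Then $D(R)\ge pr/(2L)$, and Step 1 keeps every uncorrupted sample in $R$.

Note that $n\le9LN/(pr)=O(L^2N/\epsilon)$. In the $j$-th phase from the end, the following hold with probability $1-\delta/(6j^2)$.

1. At most $\xi N$ samples are corrupted. Their expected number is $O(cL^2N)$.
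2. At most $N/16$ uncorrupted samples have $|w^*\cdot z|\le\tau r$. By Lemma 12(i), their expected number is at most $9L^2\tau N<N/32$.
3. If the phase is active, at least $2N$ non-malicious draws lie in $R$, and the first $2N$ satisfy $\sum zz^\top\preceq4LN\cdot I$. Their expected number is at least $3N$, and Lemma 16(i) applies to $D$ conditioned on $R$.
4. The solver of Lemma 17 succeeds.

*An active phase finds a good direction.* By events 1 and 3, the optimum of (2) is at least $N$. So Step 3 produces weights $\pi_i=4q_i/N$ with
$$\sum_i\pi_i=1,\qquad\pi_i\le4/N,\qquad\sum_i\pi_iz_iz_i^\top\preceq16L\cdot I.$$
In particular $\|g\|^2\le16L$. This bound on $g$ also holds in inactive phases.

Let $v=w^*-(w\cdot w^*)w$. Then $\|v\|\le r$, and $w\cdot w^*\ge0$ because $r\le\sqrt2$. Every uncorrupted kept sample has $y_iv\cdot z_i\ge|w^*\cdot z_i|$. Those with $|w^*\cdot z_i|>\tau r$ carry weight at least $1-\frac14-4\xi\ge\frac12$. By Cauchy–Schwarz, the corrupted samples contribute at least $-\sqrt{4\xi}\sqrt{16L}\,r=-\tau r/4$ to $v\cdot g$. Hence
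$$w^*\cdot(g-(g\cdot w)w)=v\cdot g\ge\tau r/4.$$

*The induction.* Phase 0 ends with $w\cdot w^*>0$, so $\rho\le r_1$. In later phases the step is orthogonal to $w$. Normalization is then the projection onto the unit ball, and it cannot increase the distance to $w^*$. After an active phase, the squared distance is at most
$$r^2(1-s_2\tau/2+16Ls_2^2)=(1-4\xi)r^2\le(1-\xi)^2r^2.$$
After an inactive phase, the distance is at most $r/2+4s_2\sqrt L\,r\le(1-\xi)r$.

At the end, $\rho\le\epsilon/(6L\hat p)\le1/L$. Lemma 12(i) bounds the error by $\epsilon$.

*Cost.* The $j$-th phase from the end makes $O((1-\xi)^j)\cdot\frac d\epsilon\operatorname{polylog}(dj/\delta)$ calls. These sum to $\frac d\epsilon\operatorname{polylog}(d/\delta)$.

A phase with $r>1/L^2$ requests at most $n=O(N/p)$ labels. In any other phase, Lemma 12(i) bounds the expected number of requests by $n(Lp(L+1)r+\eta)=O(N)$, and a Chernoff bound fits within the failure probability above. There are $O(\log\frac2\epsilon)$ phases, which gives the bound on labels.

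Each instance of (2) has $O(N/p)$ variables, so a phase takes time $nd\operatorname{polylog}(\frac{dj}{p\delta})$. Summing over $j$ finishes the proof. □

### A.7 Proof of Proposition 6

*The clean law.* Put $h^2=\eta/(2^{14}\epsilon)$, $\lambda=p/h^2\le1$ and $\theta=48\epsilon/p\le\frac12$. Let $(a,s)$ be uniform on the convex body
$$\{|s|\le1,\ -1\le a\le\lambda(1-|s|)\}.$$
The two coordinates are uncorrelated, and $\sigma^2:=\mathbb Es^2=\frac{4+\lambda}{6(2+\lambda)}$. Hence $\sigma\ge\frac12$ and $\frac1{3\sigma^2}\le1+\lambda$.

Let $t=s/\sigma$. The instance consists of the standardized $a$, followed by $tv$ plus an independent standard Gaussian in $v^\perp$. Its law is isotropic log-concave. The label is $+1$ exactly when $a\ge\lambda(1-h+\theta s)$. The positive class has mass $\frac{\lambda h^2}{(2+\lambda)(1-\theta^2)}=\Theta(p)$.

Write $u=1-a/\lambda$. Both labels occur at a given $a$ only if $\frac h{1+\theta}\le u\le\frac h{1-\theta}$. Call these slices *mixed*. They have total mass $\pi\le4p\theta=192\epsilon$, and $|t|\le4h$ on them.

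When $|u-h|\le\theta h/4$, each label occupies an $s$-interval of length at least $h/2$. So predicting $y$ from $a$ has error at least $\frac\lambda3\cdot\frac{\theta h}2\cdot\frac h2=4\epsilon$.

*The noise.* Let $\omega=(a,y)$, and let $\mu_1,\mu_2$ be the first two clean moments of $t$ given $\omega$. The adversary adds mass whose density, relative to the clean law of $\omega$, is $r=\frac\eta2(1+\mathbf 1_{\rm mixed}/\pi)$. The total added mass is $\eta$. Given $\omega$, it keeps the Gaussian part and draws $t$ uniformly from $m_1\pm\sqrt{m_2-m_1^2}$, where
$$m_1=-\frac{(1-\eta)\mu_1}r,\qquad m_2=1+\lambda+\frac{(1-\eta)(1+\lambda-\mu_2)}r.$$
We check that $m_2\ge m_1^2$. Outside the mixed slices, $\mu_1=0$ and $\mu_2\le1+\lambda$. On them, $\mu_1^2\le\mu_2\le16h^2$ and $r\ge\eta/(384\epsilon)$, so $\mu_1^2/r\le\frac12\le1-\mu_2$.

Call the resulting law $P_v$. Given $\omega$, the variable $t$ now has mean $0$ and second moment $1+\lambda$. Also $|t|\le B=O(\eta^{-1/2})$. Let $Q$ have the same law of $\omega$, with the other $d-1$ coordinates independent standard Gaussians. Every classifier has error at least $(1-\eta)4\epsilon\ge3\epsilon$ under $Q$.

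*Low-degree tests.* Let $H_j$ be the normalized Hermite polynomials and put $a_j=\mathbb E_\omega(\mathbb E[H_j(t)\mid\omega])^2$. Then $a_0=1$, $a_1=0$ and $a_2=\lambda^2/2$. The three-term recurrence gives $a_j\le(B+1)^{2j}$.

Expand $F$ in Hermite polynomials of the last $d-1$ coordinates, with coefficients depending on the $\omega$'s. Under $P_v$, the degree-$j$ Hermite tensor of one sample has conditional mean $\mathbb E[H_j(t)\mid\omega]\,v^{\otimes j}$. For independent uniform $v,v'$, Cauchy–Schwarz gives
$$\frac{(\mathbb E_v\mathbb E_{P_v^m}F)^2}{\mathbb E_{Q^m}F^2}\le\sum_{j_1+\dots+j_m\le k}\mathbb E(v\cdot v')^{j_1+\dots+j_m}\prod_ia_{j_i}\le\Big(\sum_ja_j\vartheta^j\Big)^m.$$
Here $\vartheta=\sqrt{k/(d-1)}$, and we used $0\le\mathbb E(v\cdot v')^j\le\vartheta^j$ for $j\le k$. Since $\vartheta\le\epsilon^5$, the last sum is $1+O(\lambda^2\vartheta^2+\eta^{-3}\vartheta^3)=1+O(p^2k/d)$. □

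## B USEFUL LEMMAS

**Lemma 14 (Lovász and Vempala, 2007; Carbery and Wright, 2001).** *Affine images and log-concave reweightings of log-concave laws are log-concave. Let $x$ be log-concave, let $g$ be affine with $\mathbb Eg^2=1$, and let $h$ be a quadratic polynomial. For $t>0$ and $j\ge2$:*

- *$\Pr(|g|\le t)\le Ct$, $\ \Pr(|g|>t)\le Ce^{-t/C}$, and $\Pr(g\ge\mathbb Eg)\ge1/e$;*
- *$\Pr(\|x\|>t(\mathbb E\|x\|^2)^{1/2})\le Ce^{-t/C}$;*
- *$(\mathbb E|h|^j)^{1/j}\le Cj^2(\mathbb Eh^2)^{1/2}$.*

*In dimension at most three, an isotropic log-concave density is at most $Ce^{-\|x\|/C}$, and it is at least $1/C$ when $\|x\|\le1/9$.*

**Lemma 15 (Theorem 1.2 of Letwin, 2026).** *If $x$ is isotropic log-concave and $A$ is symmetric, then $\operatorname{Var}(x^\top Ax)\le8\|A\|_F^2$. Consequently, if $z$ is log-concave with $\mathbb Ezz^\top\preceq sI$, then $\operatorname{Var}(z^\top Az)\le24s^2\|A\|_F^2$ for every $A$.*

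For the consequence, symmetrize $A$ and write $z=\bar z+Mx$, where $x$ is isotropic and $\|\bar z\|^2,\|M\|^2\le s$. The variance is at most $16\|M^\top AM\|_F^2+8\|M^\top A\bar z\|^2$. Any absolute constant would serve in place of 8, so one may instead use the KLS theorem as presented by Bizeul et al. (2026).

**Lemma 16.** *Let $x_1,\dots,x_n\in\mathbb R^j$ be i.i.d. Each of the following holds with probability $1-\delta$.*

*(i) If the law is log-concave with second moment at most $I$, $\varphi$ is a fixed function with values in $[0,1]$, $\gamma\in(0,1]$ and $n\ge j\gamma^{-2}\operatorname{polylog}(\frac j{\gamma\delta})$, then $\|\frac1n\sum_i\varphi(x_i)x_ix_i^\top-\mathbb E[\varphi\,xx^\top]\|\le\gamma$.*

*(ii) The empirical frequencies of all sets $\{x:\sum_{i\le k}(v_i\cdot x)^2>t\}$ are within $O\big(\sqrt{(jk+\log(1/\delta))/n}\big)$ of their probabilities.*

*Proof.* For (i), truncate at norm $C\sqrt j\log(jn/\delta)$. By Lemma 14, no sample is affected with probability $1-\delta/2$, and the expectation changes by at most $1/n$. Then apply the matrix Bernstein inequality. For (ii), the class has VC dimension $O(jk)$ (Goldberg and Jerrum, 1995). □

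**Lemma 17 (Peng et al., 2016; Lemma 4.4 of Cheng et al., 2019a).** *Given matrices $A_i=C_iC_i^\top$ in factored form, one can find, with probability $9/10$, a feasible solution of $\max\{\sum_iq_i:q\ge0,\ \sum_iq_iA_i\preceq I\}$ with at least half the optimal value. The time is nearly linear in the sum of the number of matrices, their dimension, and the number of nonzero entries of the $C_i$.*

Program (2) has this form with $A_i=\frac{z_iz_i^\top}{4LN}\oplus e_ie_i^\top$, whose factor has at most $d+2$ nonzero entries. To reach failure probability $\delta$, repeat $O(\log\frac1\delta)$ times. Divide each output by an upper estimate of $\|\sum_iq_iA_i\|$ that is tight within a factor two, and keep the best. This gives a feasible solution with a quarter of the optimal value.

These norm estimates, and the vectors $v$ in Algorithms 3 and 4, come from the power method. For a positive semidefinite $d\times d$ matrix, it finds a $(1-t)$-approximate top eigenvector with probability $1-\delta$ using $O(t^{-1}\log\frac d{t\delta})$ products. In Algorithm 4 it is applied to $(P\Delta P)^2$.

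**Lemma 18 (Theorem 1.3 of Cheng et al., 2019a).** *Let $0<\xi_0<1/3$. Given a $\xi_0$-corrupted sample of size $N=\Omega(j\log j/\xi_0)$ from a law on $\mathbb R^j$ with covariance at most $\sigma^2I$, one can estimate its mean to error $O(\sigma\sqrt{\xi_0})$, with probability $9/10$, in time $\tilde O(Nj)/\operatorname{poly}(\xi_0)$.*

We use this only with constant $\sigma$ and $\xi_0$. To succeed with high probability, run it on $O(\Lambda)$ fresh samples and return an estimate that is close to a majority of the others.

## C HYPER-PARAMETER SETTING

All constants are absolute. They are chosen in the following order.

1. Set $b=1/100$ and $\alpha=b/(2C_1)$, with $C_1$ from (4).
2. Choose $\kappa$ small in terms of the constants in Lemma 14. Then take $s_1$ to be a small multiple of $\kappa$, as (7) requires.
3. Choose $\beta$ small enough for (5) and for $\|\hat G-G\|\le\kappa/4$.
4. Theorem 11 now determines $K$, Lemma 12 determines $L$, and Section 2.3 defines $\tau$, $\xi$ and $s_2$.
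5. Choose $\xi_0\le1/20$ so that Lemma 18 delivers the accuracies $b/2$ and $\beta$.
6. Finally, take $c$ small enough, and take the constants in $\Lambda$ and in the sample sizes large enough.
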